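# Ranking Markov Winners at the Top Is as Hard as Learning the Whole Tournament, Even Under Smoothed Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many pairwise comparisons are needed to rank the winners of a tournament on $n$ items at the top. Rajkumar, Ghoshal, Lim and Agarwal (2015) gave one bound for both the Copeland set and the Markov set, governed by the pair that is closest to a tie. We ask whether that pair still matters when the preference probabilities are independent random variables satisfying a smoothness condition with parameter $\phi$. For uniformly sampled pairs, large $n$ and success probability $9/10$, we determine the number of comparisons per pair needed under the worst such prior. It is $\Theta(\phi^2\log^2 n)$ for ranking a Copeland winner first when the prior is known, $\Theta(\phi^2n^2)$ for ranking the Copeland set at the top, and $\Theta(\phi^2n^4)$ for ranking even one Markov winner first. The last quantity also suffices to learn every edge. The main ingredient is a tournament with $\Theta(n^2)$ independent random edges in which, with probability at least $0.99$, reversing any one of two thirds of these edges dethrones every Markov winner. In contrast, for any two given items, only $O(n)$ random edges on average can change the order of their Markov scores.

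## 1. Introduction

When pairwise preferences contain cycles, no ranking agrees with all of them, but a ranking can still begin with the items that a tournament solution declares to be winners. Rajkumar et al. (2015) proposed this objective for stochastic comparisons. They showed that their Matrix Copeland (MC) algorithm meets it for the Copeland set, and that their Unweighted Markov (UM) algorithm meets it for the Markov set.

The two guarantees are identical. Both scale as $1/\gamma_{\min}^2$, where $\gamma_{\min}$ is the smallest distance of a preference probability from $\frac12$. This parameter is typically tiny: if the probabilities are spread over an interval around $\frac12$, it has order $n^{-2}$. One might expect it to be an artifact of the analysis, since the closest pair usually consists of two unremarkable items. Rajkumar et al. list the search for other complexity parameters as future work.

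We show that this expectation is right for the Copeland set and wrong for the Markov set (see Table 1). We let the preference matrix be random, which prevents an adversary from arranging a near-tie at one chosen pair. The Copeland set can then be recovered with a factor $n^2$ fewer comparisons than the whole tournament. A single Copeland winner needs only polylogarithmically many comparisons per pair if the prior is known. For Markov winners, we construct a prior under which no algorithm saves more than a constant factor.

*Table 1.* Comparisons per pair needed for success probability $9/10$, under uniform sampling and the worst $\phi$-smooth prior, for large $n$. All lower bounds allow the algorithm to know the prior.

| Goal | Bound through $\gamma_{\min}$ (Section 3) | This paper | Attained by |
|---|---|---|---|
| A Copeland winner first | $O(\phi^2n^4\log n)$ | $\Theta(\phi^2\log^2n)$ | Posterior Copeland (uses the prior) |
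| Copeland set at the top | $O(\phi^2n^4\log n)$ | $\Theta(\phi^2n^2)$ | MC |
| A Markov winner first | $O(\phi^2n^4\log n)$ | $\Theta(\phi^2n^4)$ | UM |
| Markov set at the top | $O(\phi^2n^4\log n)$ | $\Theta(\phi^2n^4)$ | UM |

## 2. Preliminaries and Background

### 2.1. Problem Setup

Let $N=\binom n2$. For each pair $e=(i,j)$ with $i<j$, item $j$ wins a comparison with probability $p_e\ne\frac12$. The *margin* of $e$ is $\gamma_e=|p_e-\frac12|$. The matrix $\mathbf P=(p_e)$ induces a tournament $T$, where $i\to j$ means that $i$ is the likelier winner. We write $T^e$ for $T$ with edge $e$ reversed.

An algorithm observes $m$ independent comparisons, on pairs drawn iid from a distribution $\mu$, and outputs a permutation. We put
$$t=m\,\mu_{\min},\qquad \mu_{\min}=\min_e\mu_e .$$
For uniform $\mu$, this is the mean number of comparisons per pair.

**Copeland and Markov Sets.** The Copeland set $\mathrm{CO}(T)$ consists of the items of largest out-degree. Let $\ell_i$ be the in-degree of $i$. The *Markov scores* form the unique probability vector $\pi=\pi(T)$ with
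$$\ell_i\pi_i=\sum_{j:\,i\to j}\pi_j\quad\text{for all } i. \tag{1}$$
This is the stationary law of the chain that moves at unit rate from an item to each item that beats it. The Markov set $\mathrm{MA}(T)$ consists of the items of largest score. Members of these sets are called *winners*. A permutation ranks a set *at the top* if all members of the set precede all other items.

**Algorithms.** Let $\widehat T$ orient each pair by the majority of its observed comparisons. MC sorts by out-degree in $\widehat T$, and UM sorts by $\pi(\widehat T)$. We settle empirical ties by fair coins, whereas the original algorithms omit tied pairs.

### 2.2. Measuring Sensitivity

A *cube* $\mathcal Q$ is the family of tournaments obtained by fixing all edges outside a set $D$ of *free* edges. The *influence* of a function $F$ on $\mathcal Q$ is
$$\mathrm{Inf}(F;\mathcal Q)=\mathbb E\,\big|\{e\in D: F(T^e)\neq F(T)\}\big|,$$
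where $T$ is uniform in $\mathcal Q$. It is always at most $N$.

### 2.3. Conditions on the Prior

We draw $\mathbf P$ from a prior, and success probabilities refer to both $\mathbf P$ and the sample. Let
$$\nu_e=2\min\{\Pr(p_e>\tfrac12),\ \Pr(p_e<\tfrac12)\}.$$
For $\phi\ge8$, the prior is **$\phi$-smooth** if the $p_e$ are independent and
$$\Pr(\gamma_e\le s)\le \phi\, s\,\nu_e\quad\text{for all } e \text{ and } 0\le s\le 1/\phi. \tag{2}$$
Thus a pair may be nearly tied only to the extent that its direction is in doubt.

**Example 1** (Perturbed matrices). *Suppose the $p_e$ are independent and each has a density on $[0,1]$ whose logarithm is $\lambda$-Lipschitz, with $\lambda\ge3$. This covers Laplace noise of scale $1/\lambda$ added to any matrix and conditioned to stay in $[0,1]$. If $f_0$ is the density at $\frac12$, then $\nu_e\ge2f_0(1-e^{-1})/\lambda$ and $\Pr(\gamma_e\le s)\le2f_0se^{\lambda s}$. Hence the prior is $3\lambda$-smooth.*

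**Example 2** (The prior of a cube). *Start with $p_e=\frac12$ on the free edges of a cube, and with $p_e\in\{\frac14,\frac34\}$ on the fixed edges, according to their directions. Add independent noise, uniform on $[-1/\phi,1/\phi]$, to every entry. This prior is $\phi$-smooth. Under it, $T$ is uniform in the cube and independent of the margins.*

All our lower bounds use priors of the second kind.

## 3. Related Work and Existing Results

Our starting point is the following result, in which $B_\mu=O(\mu_{\min}^{-2}\log(2/\mu_{\min}))$.

**Theorem 1** (Rajkumar et al., 2015, Theorems 5 and 7). *Fix $\mathbf P$ and let $\mu_{\min}>0$. If*
$$m\ge\max\Big(\frac{512}{\gamma_{\min}^2\mu_{\min}^2}\ln\frac{4n^2}{\delta},\ B_\mu\Big),$$
*then MC ranks the Copeland set at the top, and UM ranks the Markov set at the top, each with probability at least $1-\delta$.*

One factor $1/\mu_{\min}$ can be removed by applying Hoeffding's inequality to each pair, as in Alqithami (2026, Proposition 2). Then $t=O(\gamma_{\min}^{-2}\log n)$ suffices for constant $\delta$. Since (2) gives $\Pr(\gamma_{\min}\le\delta/(\phi N))\le\delta$, this yields the second column of Table 1.

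The closest lower bounds concern noiseless queries. Maiti and Dey (2024) show that computing either set requires $\Omega(n^2)$ edges, and Arora and Kumar (2026) study quantum queries for several tournament solutions. The deterministic bound of Maiti and Dey uses a regular tournament, at which every edge is sensitive. That is a single, perfectly tied instance, and it does not distinguish the two sets. Shah and Wainwright (2018) give optimal sample bounds for Borda scores under a separation assumption.

Lempel and Moran (2005) and Chartier et al. (2011) exhibit particular inputs at which Markov chain rankings are unstable. Brill et al. (2022) count the edge reversals needed to change a winner. We need sensitivity to most of $\Theta(n^2)$ edges at almost every point of a cube, and we know of no earlier construction with this property.

The model follows smoothed analysis (Spielman & Teng, 2004), used in social choice by Xia (2020). Condition (2) is a weighted form of the margin condition of Mammen and Tsybakov (1999). The link between influence and noise comes from Boolean function analysis (Benjamini et al., 1999; Peres, 2004; Kalai, 2010).

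## 4. Sensitivity of Markov and Copeland Sets to Single Edges

All proofs are in the supplementary material. We begin with the main construction.

**Example 3** (A tournament that amplifies single edges). *Let*
$$r=\lfloor n/80000\rfloor,\qquad q=32r+1,\qquad K=3q=2h+1,\qquad b=401K .$$
*Split $\mathbb Z_K$ into three arcs $J_s=\{sq,\dots,sq+q-1\}$, $s=0,1,2$. The* core *consists of three groups $X_0,X_1,X_2$ of size $r$ and three layers $U,V,W$, each indexed by $\mathbb Z_K$. Its edges are as follows.*

1. *Each $X_s$ is transitive. The $3r^2$ edges between different groups are free.*
2. *If $k\in J_s$, then $U_k$ beats all of $X_s$ and loses to the other two groups.*
3. *Within each layer, index $k$ beats indices $k+1,\dots,k+h$.*
4. *$V_k$ beats $U_k,\dots,U_{k+h}$ and loses to the rest of $U$. Likewise, $W_k$ beats $V_k,\dots,V_{k+h}$ and loses to the rest of $V$.*
5. *$W$ beats all of $U$, and $V\cup W$ beats all three groups.*

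*Add two regular tournaments $B_1,B_2$ of size $b$, such that the core beats $B_1$, $B_1$ beats $B_2$, and $B_2$ beats the core. This uses $3r+805K\le n$ items. Any remaining items lose to all of these and are ordered transitively. Call the resulting cube $\mathcal Q^*$.*

**Theorem 2** (Most free edges decide the Markov winner). *Let $n$ be large enough that $r\ge300$. For at least $99\%$ of the tournaments $T\in\mathcal Q^*$, at least two thirds of the $3r^2$ free edges satisfy*
$$\mathrm{MA}(T)\cap\mathrm{MA}(T^e)=\emptyset .$$

The free edges affect the layers through the total scores of the three groups, which $U$ receives as a step function on a circle. Each later layer sums its input over half-circles. The scores on $W$ therefore form a slowly bending wave, and the Markov winners sit at its crest. With scores normalized to order one, the wave has second differences of order $r/b^4$. Reversing one edge changes its first differences by order $q/b^4$, which is enough to move the crest.

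This effect requires many contenders. Any single comparison of Markov scores obeys the square-root bound that holds for a majority vote.

**Theorem 3** (Comparisons of Markov scores have small influence). *For every $c\in\mathbb R^n$ and every cube $\mathcal Q$ with free set $D$,*
$$\mathrm{Inf}\big(\operatorname{sign}(c\cdot\pi);\mathcal Q\big)\le2\sqrt{|D|}\le 2n .$$

For the Copeland solution, a linear bound holds for the entire set of winners.

**Theorem 4** (The Copeland set has linear influence). *For every cube $\mathcal Q$, $\mathrm{Inf}(\mathrm{CO};\mathcal Q)\le6n$.*

## 5. Recovering Markov Winners and Markov Sets at the Top

From now on, $c_0$ and $C_0$ are positive absolute constants. The lower bounds assume that $n$ exceeds an absolute constant.

Under the prior of $\mathcal Q^*$, the closest pair is a uniformly random free edge. By Theorem 2, it decides the winner with probability at least $0.66$. An algorithm must therefore resolve it.

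**Theorem 5** (A Markov winner costs as much as the whole tournament). *Let $0<\delta\le1/10$.*

*(a) Let $\mu$ be uniform. There is a $\phi$-smooth prior under which, if*
$$t\le c_0\,\phi^2n^4/\delta^2,$$
*every algorithm fails to rank a Markov winner first with probability greater than $\delta$.*

*(b) For every $\mu$ and every $\phi$-smooth prior, if $t\ge4\phi^2n^4/\delta^2$, then $\widehat T=T$ with probability at least $1-\delta$. In that event UM ranks the Markov set at the top.*

Part (b) is a routine union bound, and part (a) shows that it cannot be improved by more than a constant factor. Part (a) covers the Parametrized Markov algorithm of Rajkumar et al. (2015) for every choice of its parameter.

**Remark** (Active sampling). *The proof of (a) also applies to adaptive algorithms that compare no pair more than $c_0\phi^2n^4/\delta^2$ times.*

By Theorem 3, UM gets any particular comparison right much sooner.

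**Corollary 6** (UM orders two given items early). *Let $0<\delta\le1/10$ and fix items $i,j$. For every $\mu$ and every $\phi$-smooth prior, if $t\ge625\phi^2n^2/\delta^2$, then with probability at least $1-\delta$ the difference $\pi_i-\pi_j$ has the same sign in $\widehat T$ as in $T$.*

## 6. Recovering Copeland Sets and Copeland Winners at the Top

### 6.1. Matrix Copeland Algorithm

**Theorem 7** (MC is optimal for the Copeland set). *Let $0<\delta\le1/10$.*

*(a) Let $\mu$ be uniform. There is a $\phi$-smooth prior under which, if $t\le c_0\phi^2n^2/\delta^2$, every algorithm fails to rank the Copeland set at the top with probability greater than $\delta$.*

*(b) For every $\mu$ and every $\phi$-smooth prior, if $t\ge625\phi^2n^2/\delta^2$, then MC ranks the Copeland set at the top with probability at least $1-\delta$.*

### 6.2. Posterior Copeland Algorithm

The lower bound in Theorem 7 uses a large Copeland set. If one winner is enough and the prior is known, the dependence on $n$ becomes polylogarithmic. We sample a tournament from the posterior, a standard device that Alqithami (2026) also applies to tournament solutions.

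> **Algorithm 1** Posterior Copeland (PC)
>
> **Input:** The comparisons and the prior.
>
> - Independently for each pair, draw its direction from the posterior. Call the resulting tournament $T^*$.
>
> **Output:** The items in decreasing order of out-degree in $T^*$, with ties going to the larger index.

**Theorem 8** (A Copeland winner needs $\log^2n$ comparisons per pair).

*(a) Let $\mu$ be uniform. There is a $\phi$-smooth prior under which, if $t\le c_0\phi^2\ln^2n$, every algorithm fails to rank a Copeland winner first with probability at least $0.4$.*

*(b) Let $0<\delta\le1/10$. For every $\mu$ and every known $\phi$-smooth prior, if*
$$t\ge C_0\,\phi^2\delta^{-4}\ln^2(16n/\delta),$$
*then PC ranks a Copeland winner first with probability at least $1-\delta$.*

## 7. Conclusion

The Copeland and Markov sets share the same margin-based guarantee, but their sample complexities under smooth priors are far apart. The closest pair can be ignored for the first and cannot be ignored for the second.

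We have not optimized constants, and Example 3 is an asymptotic construction that says little about small tournaments. We also leave open the best rate for one Copeland winner when the prior is unknown, and the optimal dependence on $\delta$ in Theorem 8.

---

# Supplementary Material

## A. Proof of Theorem 2

Unmarked norms are the sup norm and its operator norm. We write $\mathbf e_i$ for a standard basis vector.

**Step 1: The winners lie in $W$.** The core has $g=3r+3K\le b/100$ items. Define $L$ on the core by
$$(Lx)_i=\ell_ix_i-\sum_{j:\,i\to j}x_j,$$
counting only edges inside the core. Its columns sum to zero, $\|L\|\le g$, and $\|L\|_{1\to1}\le2g$. Let $x$ solve
$$(bI+L)x=b\mathbf 1. \tag{3}$$
Then $\sum_ix_i=g$, and a Neumann series gives $\|x-\mathbf 1\|\le1/99$.

Extend $x$ by the value $1$ on $B_1$, the value $g/b$ on $B_2$, and $0$ elsewhere. The extension satisfies (1). On the core, this is equation (3). On $B_1$ and $B_2$ the internal edges cancel, leaving $g\cdot1=b\cdot\frac gb$ and $b\cdot\frac gb=\sum_ix_i$, respectively. So the extension is proportional to $\pi$.

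Inside the core, the out-degree is $2K+3r$ on $W$ and at most $K+h+3r$ elsewhere. We have $b(x-\mathbf 1)=-L\mathbf 1-L(x-\mathbf 1)$, and $-(L\mathbf 1)_i$ is the number of wins of $i$ minus its number of losses. For $i\in W$ and any core item $j\notin W$, it follows that
$$b(x_i-x_j)\ge2(h+1)-2g/99>0 .$$
Since $x$ has mean $1$ on the core and is not constant, its maximum exceeds $1$. Thus $\mathrm{MA}(T)$ is the set of maximizers of $x$ on $W$.

**Step 2: The effect of one reversal.** Reverse a free edge so that $i$ now beats $j$, and mark the new quantities by primes. Equation (3) gives
$$(bI+L)(x'-x)=(L-L')x'=\rho\,(\mathbf e_i-\mathbf e_j),\qquad \rho=x_i'+x_j'\in[1.97,\,2.03].$$
Because $\|L/b\|_{1\to1}\le0.02$,
$$x'-x=\frac\rho b(\mathbf e_i-\mathbf e_j+y),\qquad\|y\|_1\le0.041. \tag{4}$$
In particular $\|x'-x\|_1\le5/b$.

Let $z_s=\sum_{i\in X_s}x_i$ and $\omega=\max_sz_s-\min_sz_s$. We claim that
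$$\Pr\big(0<\omega\le q/(2b)\big)\ge0.99. \tag{5}$$

Rotating the layers by $q$ and sending $X_s$ to $X_{s+1}$ preserves $\mathcal Q^*$. Hence each difference $z_s-z_{s'}$ has mean zero. It depends on $3r^2$ independent bits, and each bit changes it by at most $5/b$. McDiarmid's inequality and a union bound give
$$\Pr\big(\omega>q/(2b)\big)\le6e^{-q^2/(150r^2)}<0.0066 .$$

By (4), $z_0-z_1$ strictly increases whenever an edge between $X_0$ and $X_1$ is turned in favor of $X_0$. Given the other edges, the event $z_0=z_1$ is therefore an antichain in a cube of dimension $r^2$. By Sperner's theorem, its probability is at most $1/r\le1/300$. This proves (5).

**Step 3: The scores on $W$.** Let $u,v,w\in\mathbb R^{\mathbb Z_K}$ be the restrictions of $x$ to the layers, and put $\psi=\sum_sz_s\mathbf 1_{J_s}$. Define circulant matrices by
$$(Cf)_k=\sum_{j=1}^hf_{k+j},\qquad H=I+C,\qquad(\Delta f)_k=f_{k+1}-f_k .$$
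All items in a layer $Z$ have the same in-degree $\ell_Z$ in the core. Put $A_Z=(b+\ell_Z)I-C$.

Note that $U_k$ beats $V_{k+1},\dots,V_{k+h}$, and $V_k$ beats $W_{k+1},\dots,W_{k+h}$. Writing $\equiv$ for equality up to a constant vector, (3) gives
$$A_Uu\equiv Cv+\psi,\qquad A_Vv\equiv Hu+Cw,\qquad A_Ww\equiv Hv .$$
Circulant matrices commute and preserve constant vectors. Eliminating $u$ and $v$ gives
$$Mw\equiv H^2\psi,\qquad M=A_UA_VA_W-HC(A_U+A_W).$$
The matrix $M$ does not depend on the free edges.

Each of $\|C\|$, $\|H\|$ and $\|A_Z-bI\|=\ell_Z+h$ is at most $g\le b/100$. Therefore
$$\|M/b^3-I\|\le1.01^3-1+2.02\cdot10^{-4}<0.031,$$
and $b^3M^{-1}=I+\Xi$ for a circulant matrix $\Xi$ with $\|\Xi\|\le0.04$.

Put $R=\Delta H^2$. From $(\Delta Hf)_k=f_{k+h+1}-f_k$ we obtain
$$(Rf)_k=\sum_{j=1}^h(f_{k-j}-f_{k+j}),\qquad(\Delta Rf)_k=f_k+f_{k+1}-2f_{k+h+1}.$$
Thus $\|R\|\le3q$, $\|R\psi\|\le1.5q\omega$ and $\|\Delta R\psi\|\le2\omega$. Since $\Delta$ annihilates constants,
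$$b^3\Delta w=(I+\Xi)R\psi,\qquad b^3\|\Delta^2w\|\le2.08\,\omega. \tag{6}$$
At any maximizer $k$ of $w$ we have $(\Delta w)_k\le0\le(\Delta w)_{k-1}$, and so
$$-2.08\,\omega\le b^3(\Delta w)_k\le0. \tag{7}$$

**Step 4: The group with the middle total.** Fix $T$ in the event of (5). Relabel the three groups as $+,\circ,-$ so that $z_+\ge z_\circ\ge z_-$. Let $k$ be any maximizer of $w$, and put $d_s=(R\mathbf 1_{J_s})_k$. We show that
$$|d_\circ-d_+|\ge0.87q\quad\text{and}\quad|d_\circ-d_-|\ge0.87q. \tag{8}$$

We have $\sum_sd_s=0$ and $|d_s|\le q$. Since $h=q+(q-1)/2$, one of the two arcs not containing $k$ lies entirely in $\{k+1,\dots,k+h\}$ or entirely in $\{k-h,\dots,k-1\}$. Hence $\max_s|d_s|=q$.

Suppose $d_+d_-\ge0$. Then $|d_\circ|=|d_+|+|d_-|=q$, and neither $d_+$ nor $d_-$ has the sign of $d_\circ$. So (8) holds.

Suppose $d_+d_-<0$. Then $\max(|d_+|,|d_-|)=q$, and
$$|(R\psi)_k|=\big|(z_+-z_\circ)d_+-(z_\circ-z_-)d_-\big|\ge\omega\min(|d_+|,|d_-|).$$
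On the other hand, (6), (7) and $q\ge9600$ give
$$|(R\psi)_k|\le2.08\,\omega+0.06\,q\omega\le0.061\,q\omega .$$
As $\omega>0$, we get $\min(|d_+|,|d_-|)\le0.061q$. The two quantities in (8) equal $|2d_++d_-|$ and $|d_++2d_-|$, so both are at least $q-0.122q$.

**Step 5: Reversals move the maximum.** Let $e$ be any of the $2r^2$ free edges that touch $X_\circ$, and let its other end lie in $X_s$. By (4), reversing $e$ gives
$$\psi'-\psi=\frac\rho b\big(\pm(\mathbf 1_{J_\circ}-\mathbf 1_{J_s})+\tilde y\big),\qquad\|\tilde y\|\le0.041 .$$
By (6) and (8), at every maximizer $k$ of $w$,
$$b^3\big|(\Delta w')_k-(\Delta w)_k\big|\ge\frac{\rho q}{b}\big(0.87-3\cdot0.041-0.04\cdot3\cdot1.041\big)>\frac{1.2\,q}{b}.$$

Both $\omega$ and $\omega'$ are at most $(q/2+5)/b$. If $k$ also maximized $w'$, then (7) would bound the left side by $2.08(q/2+5)/b<1.1q/b$, a contradiction. So $w$ and $w'$ have no common maximizer, and Step 1 completes the proof. ∎

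## B. Proofs of Theorems 3 and 4

**Proof of Theorem 3.** We use the classical perturbation identity for stationary laws (Schweitzer, 1968). The bijection below is the out-map property of unique sink orientations (Szabó & Welzl, 2001), which we prove directly for tournaments.

The sign of $c\cdot\pi$ is determined by $\mathbf 1(c\cdot\pi>0)$ and $\mathbf 1(-c\cdot\pi>0)$. It therefore suffices to show that $F=\mathbf 1(c\cdot\pi>0)$ has influence at most $\sqrt{|D|}$.

Let $(Q_Tf)_i=\sum_{j\to i}(f_j-f_i)$ be the generator of the chain. Its stationary law is unique, so the equation
$$Q_Tf=(c\cdot\pi(T))\mathbf 1-c$$
has a solution $f=f^T$ that is unique up to an additive constant.

We may assume that the entries of $f^T$ are distinct for every $T$. Indeed, subtracting a small positive multiple of $\mathbf 1$ from $c$ preserves $F$ and makes $c\cdot\pi$ nonzero on all tournaments. All sufficiently small further perturbations then preserve $F$. Each $f^T_i-f^T_j$ is a nonzero linear function of $c$, because every $f$ arises from $c=-Q_Tf$. A generic perturbation thus makes all these differences nonzero.

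Set $\chi_e(T)=1$ if the winner of $e$ has the larger value of $f^T$, and $\chi_e(T)=-1$ otherwise.

*Claim: on every cube, the map $T\mapsto(\chi_e(T))_{e\in D}$ is injective.*

Suppose that $T\ne T'$ have the same image. Write $f=f^T$, $f'=f^{T'}$ and $a=f-f'$. We examine the contribution of each edge to the constant vector $Q_Tf-Q_{T'}f'$.

- If $j\to i$ in both tournaments, the edge contributes $a_j-a_i$ to row $i$.
- If $j\to i$ in $T$ and $i\to j$ in $T'$, then $\alpha=f_j-f_i$ and $\alpha'=f_i'-f_j'$ have the same sign, so $a_j-a_i=\alpha+\alpha'\ne0$. Put $\lambda=\alpha/(\alpha+\alpha')\in(0,1)$. The edge contributes $\lambda(a_j-a_i)$ to row $i$ and $(1-\lambda)(a_i-a_j)$ to row $j$.

Hence $Q''a$ is constant for a generator $Q''$ in which every pair has a positive rate in at least one direction. Evaluating at a maximizer and a minimizer of $a$ shows that the constant is zero. So no positive rate leaves the set of maximizers, and none leaves the set of minimizers. These sets cannot then be disjoint, and $a$ is constant. This contradicts the second case above and proves the claim.

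The map is therefore a bijection onto $\{\pm1\}^D$, and the $\chi_e(T)$ are independent uniform signs when $T$ is uniform. Applying the claim to one-dimensional cubes gives $\chi_e(T^e)=-\chi_e(T)$.

If $e$ is oriented $j\to i$ in $T$, then $(Q_{T^e}-Q_T)f=(f_i-f_j)(\mathbf e_i+\mathbf e_j)$. Multiplying by $\pi'=\pi(T^e)$ gives
$$c\cdot\pi'-c\cdot\pi=(\pi_i'+\pi_j')(f_i-f_j).$$
It follows that $|F(T)-F(T^e)|=\chi_e(T)\,(F(T)-F(T^e))$. Summing over $e$ and taking expectations,
$$\mathrm{Inf}(F;\mathcal Q)=\mathbb E\Big[(2F-1)\sum_{e\in D}\chi_e\Big]\le\sqrt{|D|}$$
by the Cauchy–Schwarz inequality. ∎

**Proof of Theorem 4.** Suppose $\mathrm{CO}(T)\ne\mathrm{CO}(T^e)$. Then an endpoint of $e$ is a Copeland winner in one of the two tournaments. That endpoint is also a Copeland winner in the tournament in which it wins $e$. If item $i$ wins $a_i$ free edges and loses $l_i$, we conclude that
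$$\mathrm{Inf}(\mathrm{CO};\mathcal Q)\le2\,\mathbb E\sum_{i\in\mathrm{CO}(T)}a_i .$$

If a Copeland winner loses $e$ in $T$, it is the unique Copeland winner of $T^e$. The map $(T,e)\mapsto(T^e,e)$ is injective, and a unique winner touches fewer than $n$ edges. Hence $\mathbb E\sum_{i\in\mathrm{CO}(T)}l_i\le n$.

Since $y\le(3/2)^y$ for all $y$, we have $a_i\le2l_i+(3/2)^{a_i-2l_i}$. If $i$ touches $d$ free edges, the last term has expectation $(35/36)^d\le1$. The influence is therefore at most $2(2n+n)$. ∎

## C. Proofs of Theorem 5, Corollary 6 and Theorem 7

### C.1. Lower Bounds

For $\gamma\le1/4$,
$$\mathrm{KL}\big(\mathrm{Ber}(\tfrac12+\gamma)\,\|\,\mathrm{Ber}(\tfrac12-\gamma)\big)=2\gamma\ln\frac{1+2\gamma}{1-2\gamma}\le16\gamma^2 .$$
The chain rule and Pinsker's inequality then give the following standard fact, also for adaptive sampling.

**Lemma 9.** *Suppose two matrices differ only in that $p_e=\frac12+\gamma$ in one and $p_e=\frac12-\gamma$ in the other. Suppose $e$ is compared at most $t_0$ times in expectation, and $\gamma\le\min\{1/4,\,1/(6\sqrt{t_0})\}$. Then the two laws of the observations are at total variation distance less than $\frac12$.*

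Call an edge $e$ *critical* at $T$ for a goal if no permutation achieves the goal for both $T$ and $T^e$.

**Lemma 10.** *Suppose that a uniform free edge of a cube is critical at an independent uniform $T$ with probability at least $0.66$. Let $\delta\le1/10$ and $t_0=(\phi|D|/(60\delta))^2$. Consider an algorithm that, for every $\mathbf P$, compares each pair at most $t_0$ times in expectation. Under the prior of the cube, it fails with probability greater than $\delta$.*

*Proof.* The free margins are iid uniform on $[0,1/\phi]$ and independent of $T$. Let $e^*$ be the free edge of smallest margin, and put $s=1/(6\sqrt{t_0})=10\delta/(\phi|D|)$. Then
$$\Pr(\gamma_{e^*}\le s)\ge1-e^{-10\delta}\ge6.3\,\delta .$$
Independently of this event, $e^*$ is critical with probability at least $0.66$.

Condition on all margins and on all directions except that of $e^*$. This determines both events and leaves two equally likely matrices. If both events hold, the two matrices have disjoint sets of correct outputs, so Lemma 9 gives conditional failure probability at least $\frac14$. Finally, $6.3\cdot0.66/4>1$. ∎

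**Proof of Theorem 5(a).** By Theorem 2, the cube $\mathcal Q^*$ satisfies the hypothesis of Lemma 10, since $0.99\cdot\frac23=0.66$. It has $|D|=3r^2=\Omega(n^2)$. ∎

**Proof of Theorem 7(a).** Let $k$ be the largest odd integer that is at most $n/2$. Replace each vertex of a regular tournament on $k$ vertices by two items joined by a free edge. Let any remaining items lose to these $2k$ items.

The Copeland set consists of the $k$ winners of the free edges. Two different sets of the same size cannot both be at the top of one permutation, so every free edge is critical. Apply Lemma 10 with $|D|=k$. ∎

### C.2. Upper Bounds

Put $\varepsilon=\phi/\sqrt t$ and $\zeta=e^{-1/\varepsilon^2}$. By a Chernoff bound, every pair is compared at least $t/2$ times, except with probability at most $Ne^{-t/8}\le N\zeta$. We condition on comparison counts with this property and add $N\zeta$ to each failure probability.

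The counts are independent of $\mathbf P$, so the pairs $(T_e,\widehat T_e)$ are now independent across edges. Hoeffding's inequality and (2) give
$$\Pr(\widehat T_e\ne T_e)\le\mathbb E\,e^{-t\gamma_e^2}=\int_0^\infty2ts\,e^{-ts^2}\Pr(\gamma_e\le s)\,ds\le\varepsilon\nu_e+\zeta. \tag{9}$$
For the last step, split the integral at $1/\phi$ and use $\int_0^\infty2ts^2e^{-ts^2}ds<1/\sqrt t$.

Call $e$ *negligible* if $\varepsilon\nu_e<\zeta$. The error probability in (9) is at most $2\zeta$ for negligible edges and at most $2\varepsilon\nu_e$ for all others.

**Proof of Theorem 5(b).** Here $\zeta\le\varepsilon\le\delta/(2n^2)$. By (9), $\Pr(\widehat T\neq T)\le N(\varepsilon+2\zeta)\le\delta$. ∎

**Lemma 11.** *If $F$ has influence at most $A$ on every cube and $\varepsilon\le1/8$, then*
$$\Pr\big(F(\widehat T)\ne F(T)\big)\le4\varepsilon A+3N\zeta .$$

*Proof.* Let $T'$ agree with $T$ on negligible edges and with $\widehat T$ elsewhere. Then $\Pr(T'\ne\widehat T)\le2N\zeta$, and
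$$\eta_e:=\Pr(T'_e\ne T_e)\le2\varepsilon\nu_e\le\nu_e/4 .$$

Switch each edge from $T_e$ to $T_e'$ at an independent uniform time in $[0,1]$. Let $\theta_e(\tau)$ be the probability that, at time $\tau$, the two directions of $e$ give different values of $F$. This event depends only on the other edges. If $F(T)\ne F(T')$, then some switch changes $F$, so
$$\Pr\big(F(T)\ne F(T')\big)\le\int_0^1\sum_e\eta_e\,\theta_e(\tau)\,d\tau .$$

At time $\tau$ the edges are independent, and each direction of $e$ has probability at least $\nu_e/2-\eta_e\ge\nu_e/4$. The tournament at that time is therefore a uniform element of a random cube, in which each $e$ is independently free with probability $\nu_e/2$. Averaging the influence bound over this cube gives $\sum_e(\nu_e/2)\,\theta_e(\tau)\le A$. The integral is thus at most $4\varepsilon A$. ∎

**Proofs of Corollary 6 and Theorem 7(b).** By Theorems 3 and 4, Lemma 11 applies with $A=6n$ to $\operatorname{sign}(\pi_i-\pi_j)$ and to $\mathrm{CO}$. We have $\varepsilon\le\delta/(25n)$ and $\zeta\le2\varepsilon^4$. The failure probability is at most $24\delta/25+3n^2\varepsilon^4\le\delta$. ∎

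## D. Proof of Theorem 8

### D.1. Lower Bound

We embed the tribes construction of Ben-Or and Linial (1985). Let $d=\lfloor\log_2n\rfloor-4$ and $k=2^{d+2}+1$. Take $k$ *candidates* forming a regular tournament and $d$ *judges*, and let the candidate–judge edges be free. All remaining items lose to the candidates and beat the judges. Fix the other edges arbitrarily, and use the prior of this cube.

A candidate has out-degree at least $(k-1)/2+n-k-d$. Every other item has out-degree at most $\max(n-k-1,\ k+d-1)$, which is smaller for large $n$. Call a candidate *perfect* if it beats all the judges. With probability at least $1-e^{-4}$ a perfect candidate exists, and then the Copeland winners are exactly the perfect candidates.

Let $t_0=(\phi d/60)^2$ and suppose $t\le t_0/2$. Except with probability $Ne^{-t_0/6}=o(1)$, no pair is compared more than $t_0$ times. Condition on such counts.

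A free edge has margin at most $1/(6\sqrt{t_0})$ with probability $10/d$. By Lemma 9 and convexity, the laws of its observations under its two directions have total variation distance at most $1-5/d$. They therefore share a common component of weight $5/d$. We may generate the data by independently *erasing* each free edge with probability $5/d$ and drawing its observations from that component.

Reveal which edges are erased and the directions of all the others. The erased directions remain independent and uniform. The probability that some candidate is perfect and has no erased edge is at most
$$k2^{-d}(1-5/d)^d\le5e^{-5}.$$
Otherwise, the item ranked first is perfect with conditional probability at most $\frac12$. The success probability is thus at most $e^{-4}+5e^{-5}+\frac12+o(1)<0.6$. ∎

### D.2. Upper Bound

We keep the notation and conditioning of Section C.2. Put
$$\beta=\frac{\delta}{8n},\qquad\Lambda=2\ln(2/\beta),\qquad\kappa=4\varepsilon .$$
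Choose $C_0$ so that $\varepsilon\Lambda\le\delta^2/10^4$.

**Step 1: Reduction to symmetric noise on a cube.** Given the data, $T$ and $T^*$ are independent draws from the same product distribution. So the pairs $(T_e,T_e^*)$ are exchangeable and independent across edges, and
$$\Pr(T_e^*\ne T_e)\le2\Pr(\widehat T_e\ne T_e).$$
Let $T'$ agree with $T$ on negligible edges and with $T^*$ elsewhere. Then $\Pr(T'\ne T^*)\le4N\zeta$, and $\Pr(T_e'\ne T_e)=\kappa_e\nu_e$ for some $\kappa_e\le\kappa$.

The law of $(T_e,T_e')$ can be generated as follows. With probability $1-\nu_e$, both take the likelier direction. Otherwise $e$ is free, $T_e$ is uniform, and $T_e'$ reverses it independently with probability $\kappa_e$. Condition on the set of free edges.

Let $s_i$ be the out-degree of $i$ plus $i/(2n)$, so that PC ranks the unique maximizer of $s(T^*)$ first. Define
$$\Gamma_i=s_i-\max_{j\ne i}s_j,\qquad Z_i=s_i(T)-s_i(T')\in\mathbb Z .$$
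If $i$ leads in $T$ and $j\ne i$ leads in $T'$, then $\Gamma_i(T)+\Gamma_j(T')\le Z_i-Z_j$. Hence $\Gamma_i(T)\le Z_i$ or $\Gamma_j(T')\le-Z_j$. By exchangeability,
$$\Pr(\text{the leaders differ})\le2\sum_i\Pr\big(0<\Gamma_i(T)\le Z_i\big). \tag{10}$$

**Step 2: Small leads are rare.** This step is a discrete analogue of anti-concentration for Gaussian maxima (Chernozhukov et al., 2015). Fix $i$, write $\Gamma=\Gamma_i(T)$ and $Z=Z_i$, and put $p=\Pr(\Gamma>0)$. We claim that
$$\Pr(0<\Gamma\le Z)\le12p\sqrt{\kappa\Lambda}+2\beta. \tag{11}$$

Let $i$ touch $d$ free edges. The claim is immediate if $p\le\beta$. If $d\le4\Lambda$, the left side is at most $p\kappa d\le4p\sqrt{\kappa\Lambda}$, because $\kappa\Lambda\le1$. Assume from now on that $p>\beta$ and $d>4\Lambda$.

For each of these $d$ edges, let $\xi_e=1$ if $i$ wins it in $T$, and $\xi_e=-1$ otherwise. Put $\Sigma=\sum_e\xi_e$. Call $T$ *typical* if
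$$|\Sigma|\le\sqrt{d\Lambda}\quad\text{and}\quad\Big|\sum_e\kappa_e\xi_e\Big|\le\kappa\sqrt{d\Lambda}.$$
By Hoeffding's inequality, $T$ is atypical with probability at most $2\beta$. For typical $T$, item $i$ wins at least $d/4$ free edges, and
$$\mathbb E[Z^2\mid T]\le\kappa d+\kappa^2d\Lambda\le2\kappa d .$$

For integers $k\ge1$, let $A_k=\{\Gamma>k-1\}$. Turning a win of $i$ into a loss lowers $\Gamma$ by at least $1$. So $A_k$ is increasing in each $\xi_e$, and $\mathbb E[\mathbf 1_{A_k}\xi_e]=\Pr(T\in A_k,\ T^e\notin A_k)$. Moreover, if $k-1<\Gamma\le k$, then reversing any win of $i$ takes $T$ out of $A_k$. Therefore
$$\frac d4\Pr(k-1<\Gamma\le k,\ T\text{ typical})\le\mathbb E[\mathbf 1_{A_k}\Sigma]\le\mathbb E[\mathbf 1_{A_1}|\Sigma|]\le p\sqrt{2d\ln(2/p)}\le p\sqrt{d\Lambda}.$$
The third inequality follows by optimizing $\lambda$ in Jensen's bound $\exp(\lambda\,\mathbb E[|\Sigma|\mid A_1])\le2e^{\lambda^2d/2}/p$.

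If $k-1<\Gamma\le Z$, then $Z\ge k$. Markov's inequality for $Z^2$ now gives
$$\Pr(0<\Gamma\le Z)\le2\beta+4p\sqrt{\Lambda/d}\,\sum_{k\ge1}\min\Big(1,\frac{2\kappa d}{k^2}\Big).$$
The sum is at most $\int_0^\infty\min(1,2\kappa d/y^2)\,dy=2\sqrt{2\kappa d}$, which proves (11).

**Step 3: Summation.** The probabilities $p$ sum to $1$ over the items. By (10) and (11), and including the exceptional events above, PC fails with probability at most
$$24\sqrt{\kappa\Lambda}+4n\beta+5N\zeta .$$
The first term is at most $0.48\delta$, and the second equals $0.5\delta$. Since $\zeta\le e^{-\Lambda}=\delta^2/(256n^2)$, the third is at most $0.01\delta$. ∎
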